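# Understanding the Convergence of Factorized Sparse Coding via a Segment Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks obtained by unrolling the Iterative Soft Thresholding Algorithm (ISTA) can compute accurate sparse codes in very few layers. Moreau & Bruna (2017a) related this behavior to approximate diagonalizations of the Gram matrix of the dictionary. Their main theorem bounds the error of a proximal scheme whose basis and step sizes change at each iteration. Its proof uses a subdifferential calculus for differences of convex functions.

In this paper we give a proof of a few lines, with no subgradient and no external result. It rests on one inequality, which compares an iterate with the points of a segment starting from it. The theorem cannot be proved exactly as printed: a sign and a summation weight are wrong, and we show by two-dimensional examples that each error alone makes it false. We prove the statement with these two corrections and no added hypothesis. The resulting bound is slightly sharper than the one given by the repaired original argument, and it allows semidefinite residuals.

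## 1 Introduction

Many methods in statistics and signal processing describe a signal with a few atoms of a dictionary. For a signal $x\in\mathbb R^n$, a nonzero dictionary $D\in\mathbb R^{n\times m}$ and $\lambda>0$, the LASSO (Tibshirani, 1996) selects these atoms through

$$
z^*\in\arg\min_z F(z),\qquad F(z)=\tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1 . \tag{1}
$$

ISTA solves this problem with an error $O(1/k)$ after $k$ steps (Beck & Teboulle, 2009). In Gregor & LeCun (2010), the authors learned the matrices of these steps and observed much faster initial progress. To explain this, Moreau & Bruna (2017a) studied steps that threshold in a rotated basis. Their Theorem 2.2 bounds the error in terms of how well the rotations diagonalize $D^{\mathsf T}D$ and how much they distort the $\ell_1$ norm. The statement reappears unchanged in Moreau & Bruna (2017b). We know of no proof other than theirs, and of no earlier correction.

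Our question is how little is needed to establish such a bound. Without the distortion, short arguments are known. Bansal & Gupta (2019) analyze gradient descent with a potential that gives weight $k$ to the $k$-th error, and Taylor & Bach (2019) treat the proximal gradient method similarly. More recently, Berg Thomsen et al. (2026) search for simple proofs of this type by semidefinite programming. The work closest to our argument comes from metric spaces, where subgradients are unavailable. There, Ambrosio et al. (2005, Chapter 4) and Bačák (2013, proof of Theorem 1.4) study a proximal step by comparing it with the points of a curve.

We borrow both the comparison and the weighting. Our observation is that the comparison tolerates an arbitrary perturbation of the objective, which appears only through a difference quotient. The nonconvex distortion of the $\ell_1$ norm therefore needs no theory of its own, and the three one-step estimates of Moreau and Bruna become cases of one inequality.

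Section 2 proves this inequality, states the corrected theorem and compares it with the printed one. Section 3 shows that the corrections are needed. The short deductions of the theorem and its corollary are in Appendix A.

## 2 Bounding Sparse Coding Iterates with a Segment Comparison

### 2.1 Unitary Proximal Splitting

We first recall the scheme of Moreau & Bruna (2017a). Write $B=D^{\mathsf T}D$, $E(z)=\frac12\|x-Dz\|_2^2$ and $\|v\|_M^2=v^{\mathsf T}Mv$. A real unitary matrix $A$ and a positive definite diagonal matrix $S$ define the surrogate

$$
\widetilde F(z,z_k)=E(z_k)+\langle\nabla E(z_k),z-z_k\rangle+\tfrac12\|A(z-z_k)\|_S^2+\lambda\|Az\|_1 .
$$

It is separable in the coordinates of $Az$, and the next iterate is

$$
z_{k+1}=\arg\min_z\widetilde F(z,z_k)=A^{\mathsf T}h\big(Az_k-S^{-1}A\nabla E(z_k)\big), \tag{2}
$$

where $h(v)_j=\operatorname{sign}(v_j)(|v_j|-\lambda/S_{jj})_+$. Define the residual and the distortion by

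$$
R=A^{\mathsf T}SA-B,\qquad \delta_A(z)=\lambda(\|Az\|_1-\|z\|_1).
$$

Since $E$ is quadratic with Hessian $B$,

$$
\widetilde F(z,z_k)=F(z)+\tfrac12\|z-z_k\|_R^2+\delta_A(z). \tag{3}
$$

Finally, $L_A(z)$ is the local Lipschitz constant of $\delta_A$ at $z$, that is, the infimum of its Euclidean Lipschitz constants on balls centered at $z$.

### 2.2 Non-asymptotic Analysis

The analysis uses one fact about the algorithm: moving from $z_{k+1}$ toward another point cannot lower the surrogate.

**Proposition 2.1.** *Let $R\succeq0$ and let $z_{k+1}$ be given by (2). For $u\in\mathbb R^m$ and $t\in(0,1]$, put $w=(1-t)z_{k+1}+tu$. Then*

$$
\begin{aligned}
2\big(F(z_{k+1})-F(u)\big)\le{}&\|u-z_k\|_R^2-(1-t)\|u-z_{k+1}\|_R^2-\|z_{k+1}-z_k\|_R^2\\
&+2\,\frac{\delta_A(w)-\delta_A(z_{k+1})}{t}.
\end{aligned} \tag{4}
$$

*Proof.* Convexity gives $F(w)\le(1-t)F(z_{k+1})+tF(u)$, and expanding the squares gives

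$$
\|w-z_k\|_R^2=(1-t)\|z_{k+1}-z_k\|_R^2+t\|u-z_k\|_R^2-t(1-t)\|u-z_{k+1}\|_R^2 .
$$

Using (3), insert both into $0\le\frac2t\big(\widetilde F(w,z_k)-\widetilde F(z_{k+1},z_k)\big)$. ∎

Moving toward $z^*$ and moving back to $z_k$ give the two estimates that add up to the main result.

**Theorem 2.2** (Moreau–Bruna bound, corrected). *From any $z_0$, run (2) with a pair $(A_i,S_i)$ at step $i$, and assume $R_i=A_i^{\mathsf T}S_iA_i-B\succeq0$. For every $k\ge1$,*

$$
F(z_k)-F(z^*)\le\frac{\|z^*-z_0\|_{R_0}^2+2L_{A_0}(z_1)\|z^*-z_1\|_2}{2k}+\frac{\alpha-\beta}{2k}, \tag{5}
$$

*where*

$$
\begin{aligned}
\alpha&=\sum_{i=1}^{k-1}\Big(2L_{A_i}(z_{i+1})\|z^*-z_{i+1}\|_2+(z^*-z_i)^{\mathsf T}(R_i-R_{i-1})(z^*-z_i)\Big),\\
\beta&=\sum_{i=0}^{k-1}\Big((i+1)\|z_{i+1}-z_i\|_{R_i}^2+2i\big(\delta_{A_i}(z_{i+1})-\delta_{A_i}(z_i)\big)\Big).
\end{aligned}
$$

**Remarks:** The original hypothesis is $R_i\succ0$. The semidefinite version also covers ISTA itself, whose residual $\|B\|\mathbf I-B$ is singular. Moreover, the proof allows each $L_{A_i}(z_{i+1})\|z^*-z_{i+1}\|_2$ to be replaced by the one-sided derivative of $\delta_{A_i}$ at $z_{i+1}$ along $z^*-z_{i+1}$, which exists because $\delta_{A_i}$ is piecewise linear. Where the gradients exist, this gives the gradient form in the appendix of Moreau & Bruna (2017a), with the same two corrections.

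An important special case is one adapted step followed by ISTA.

**Corollary 2.3.** *Assume $R_0\succeq0$, and take $(A_i,S_i)=(\mathbf I,\|B\|\mathbf I)$ for all $i\ge1$. Then, for $k\ge1$,*

$$
F(z_k)-F(z^*)\le\frac{\|z^*-z_0\|_{R_0}^2+2L_{A_0}(z_1)\|z^*-z_1\|_2+\|B\|\,\|z^*-z_1\|_2^2}{2k}. \tag{6}
$$

### 2.3 Interpretation

We now compare the statement and its proof with the original ones, and examine what the corrections mean for acceleration.

#### 2.3.1 The two corrections

The printed bound differs from (5) in exactly two places.

1. In $\alpha$, it has $R_{i-1}-R_i$ in place of $R_i-R_{i-1}$. This comes from a sign error when the quadratic terms are collected.
2. In $\beta$, the increment of $\delta_{A_i}$ has weight $2(i+1)$ in place of $2i$. This comes from using a bound on $F(z_{i+1})$ as a bound on $F(z_i)$.

With both slips repaired, the original argument gives (5) with the weight $i$ on $\|z_{i+1}-z_i\|_{R_i}^2$. Theorem 2.2 keeps the stronger printed weight $i+1$. It also implies the printed inequality itself whenever

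$$
\sum_{i=1}^{k-1}(z^*-z_i)^{\mathsf T}(R_i-R_{i-1})(z^*-z_i)+\sum_{i=0}^{k-1}\big(\delta_{A_i}(z_{i+1})-\delta_{A_i}(z_i)\big)\le0,
$$

since this quantity, divided by $k$, is our bound minus the printed one.

#### 2.3.2 What the comparison removes

The original proof goes through a key lemma (their Lemma B.1). It writes the error as the integral of a derivative, then defines a subdifferential of the nonconvex function $\delta_A$ by limits of infimal convolutions, following Hiriart-Urruty (1991). It applies a sum rule to (3) in order to transfer the optimality condition from $\widetilde F$ to $F$. This step needs care, because thresholding typically places $z_{k+1}$ at a kink of $\delta_A$. A descent estimate is derived separately, and two sums are formed and combined.

Here no optimality condition is written and no subdifferential is defined. The three one-step estimates of the original paper all follow from (4):

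| Choice of $(u,t)$ | Estimate obtained |
|---|---|
| $u=z^*$, $t\downarrow0$ | the replacement for their Lemma B.1 |
| $u=z_k$, $t=1$ | their descent estimate |
| $u=z^*$, $t=1$ | their Proposition 2.1 |

The theorem is a single telescoping sum of the first two.

#### 2.3.3 The condition for acceleration

Suppose $z_0\ne z^*$ and let $\rho=\|z^*-z_1\|_2/\|z^*-z_0\|_2$. The right side of (6) is at most the usual ISTA bound $\|B\|\|z^*-z_0\|_2^2/(2k)$ when

$$
\|R_0\|+2\rho\,\frac{L_{A_0}(z_1)}{\|z^*-z_0\|_2}\le(1-\rho^2)\|B\|. \tag{7}
$$

Moreau and Bruna propose the criterion $\|R_0\|+2L_{A_0}(z_1)/\|z^*-z_0\|_2\le\|B\|/2$ for $\rho\le1$. It implies (7) when $\rho^2\le1/2$. Their criterion for improving the upper bound thus remains valid if the first step at least halves the squared distance to $z^*$.

## 3 Numerical Examples

The following exact computations justify the form of Theorem 2.2 and play no part in its proof. All of them use $D=(1\;\;0)$ and $\lambda=1$, so that $B=\operatorname{diag}(1,0)$.

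### 3.1 Changing step sizes

**The sign in $\alpha$.** Let $x=0$, so that $z^*=0$. Take

$$
A_0=A_1=\mathbf I,\qquad S_0=\operatorname{diag}(2,\tfrac1{10}),\qquad S_1=\operatorname{diag}(2,1),\qquad z_0=(0,20).
$$

The residuals $R_0=\operatorname{diag}(1,\frac1{10})$ and $R_1=\mathbf I$ are positive definite. The distortions vanish, so the second correction has no effect. By (2), $z_1=(0,10)$ and $z_2=(0,9)$, hence $F(z_2)-F(z^*)=9$.

For $k=2$ we have $\|z_0\|_{R_0}^2=40$, $\beta=12$ and $z_1^{\mathsf T}(R_1-R_0)z_1=90$. The printed bound is $(40-90-12)/4<0$, which is impossible. The bound (5) is $(40+90-12)/4=29.5$.

**The printed corollary.** Keep the same first step and continue with ISTA, for which $S_i=\mathbf I$. Then $z_4=(0,7)$ has error $7$. Corollary 2.3 of Moreau & Bruna (2017a) would bound this error by $(\|z_0\|_{R_0}^2+\|z_1\|_{R_0}^2)/8=6.25$. It must therefore be modified too, as in (6).

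### 3.2 Rotated bases

In the next two examples, every step uses

$$
A=\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix},\qquad S=2\mathbf I,\qquad R=\operatorname{diag}(1,2)\succ0,
$$

so both thresholds equal $1/2$.

**The weight in $\beta$.** Let $x=0$, $z_0=(0.3,0.4)$ and $k=1$. The sum $\alpha$ is empty, so the first correction has no effect. The argument of $h$ in (2) is $(0.41,0.12)$, hence $z_1=0=z^*$ and the error is $0$.

Since $Az_0=(0.5,0)$, we have $\delta_A(z_0)=-1/5$. Whatever value is given to $L_A(z_1)$, the printed bound equals

$$
\tfrac12\Big(\|z_0\|_R^2-\big(\|z_0\|_R^2-2\delta_A(z_0)\big)\Big)=-\tfrac15,
$$

which is again impossible. The bound (5) equals $0$ and is attained.

**The meaning of $L_A$.** Let $x=5/4$ and $z_0=0$, so that $z^*=(1/4,0)$. The argument of $h$ is $(3/8,-1/2)$. Thus $z_k=0$ for all $k$, and the error stays at $1/32$. With $0$ in place of $L_A(0)$, both the printed and the corrected bound would read $1/(32k)$ and fail for $k\ge2$. The local Lipschitz constant therefore cannot be replaced by the expression $\lambda(\sqrt{\|z\|_0}+\sqrt{\|Az\|_0})$ used in Section 2.3.1 of Moreau & Bruna (2017a).

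## 4 Conclusions

Once a sign and a weight are corrected, the convergence bound for unitary proximal splitting follows from convexity along a segment and one telescoping sum. The argument uses the structure of sparse coding only through (3). It therefore applies unchanged to any convex objective with locally Lipschitz perturbations, provided the surrogates have minimizers. As in the original work, the bound depends on the trajectory and does not by itself guarantee acceleration. Controlling its terms for trained networks is a separate problem.

## A Proofs

Write $\Delta_i=F(z_i)-F(z^*)$, $e_i=z^*-z_i$ and $d_i=z_{i+1}-z_i$.

*Proof of Theorem 2.2.* Apply (4) at step $i$, first with $u=z^*$ and $t\downarrow0$, then with $u=z_i$ and $t=1$. In the first case $w=z_{i+1}+te_{i+1}$, so the difference quotient has upper limit at most $L_{A_i}(z_{i+1})\|e_{i+1}\|_2$. We obtain

$$
\begin{aligned}
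2\Delta_{i+1}&\le\|e_i\|_{R_i}^2-\|e_{i+1}\|_{R_i}^2-\|d_i\|_{R_i}^2+2L_{A_i}(z_{i+1})\|e_{i+1}\|_2,\\
2\Delta_{i+1}-2\Delta_i&\le-\|d_i\|_{R_i}^2-2\big(\delta_{A_i}(z_{i+1})-\delta_{A_i}(z_i)\big).
\end{aligned}
$$

Add $i$ times the second line to the first. The left side becomes $2(i+1)\Delta_{i+1}-2i\Delta_i$, so summing over $0\le i<k$ gives

$$
\begin{aligned}
2k\Delta_k&\le\sum_{i=0}^{k-1}\Big(\|e_i\|_{R_i}^2-\|e_{i+1}\|_{R_i}^2+2L_{A_i}(z_{i+1})\|e_{i+1}\|_2\Big)-\beta\\
&=\|e_0\|_{R_0}^2+2L_{A_0}(z_1)\|e_1\|_2+\alpha-\beta-\|e_k\|_{R_{k-1}}^2 .
\end{aligned}
$$

Since $R_{k-1}\succeq0$, the last term can be dropped, which proves (5). ∎

*Proof of Corollary 2.3.* For $i\ge1$ we have $\delta_{A_i}\equiv0$ and $R_i=\|B\|\mathbf I-B\succeq0$. Hence $\beta\ge0$. Also, $\alpha=0$ if $k=1$ and $\alpha=e_1^{\mathsf T}(R_1-R_0)e_1$ if $k\ge2$. In both cases $\alpha\le\|B\|\|e_1\|_2^2$, and (5) gives (6). ∎
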